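\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{On measures with few flat directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Introduction}

Let $M$ be a complete connected Riemannian manifold without boundary, and let $V:M\to\R$ be a smooth function for which $d\mu=e^{-V}d\mathrm{vol}$ is a probability measure. The curvature of the weighted manifold $(M,\mu)$ is the tensor
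$$R=\mathrm{Ric}+\nabla^2V.$$
When $M=\R^n$, the inequality $R\geq0$ says that $\mu$ is log-concave. Write $\cC$ for the set of smooth bounded functions on $M$ with bounded gradient and positive infimum. We say that a Borel probability measure $\sigma$ on $M$ satisfies the log-Sobolev inequality $\LS(\rho)$ if
$$\Ent_\sigma(f):=\int f\log\frac{f}{\int f\,d\sigma}\,d\sigma\leq\frac1{2\rho}\int\frac{\abs{\nabla f}^2}{f}\,d\sigma\qquad\text{for all }f\in\cC.$$
By Herbst's argument and by \cite{BG}, such a measure satisfies, for every $1$-Lipschitz function $f$, every $\lambda\in\R$ and every probability measure $\nu$,
\begin{equation}\label{eq:herbst}
\int e^{\lambda(f-\int fd\sigma)}d\sigma\leq e^{\lambda^2/2\rho},\qquad \Var_\sigma(f)\leq\frac1\rho,\qquad W_1(\nu,\sigma)\leq\sqrt{\frac{2D(\nu|\sigma)}{\rho}}.
\end{equation}
Here $W_1$ is the Kantorovich distance and $D$ is the relative entropy. The Bakry--\'Emery criterion \cite{BE} states that $\mu$ satisfies $\LS(\eta)$ as soon as $R\geq\eta>0$. The dimension of $M$ plays no role in it. In particular, along any sequence of manifolds whose curvature tends to infinity, Lipschitz functions become constant in probability, which is the theorem of Gromov and V.~Milman \cite{GM}.

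Bizeul \cite{Bizeul} studied what survives of this picture in $\R^n$ when $k$ directions are allowed to be flat. His hypothesis is $\nabla^2V\geq\eta P_E$, where $P_E$ is the projector onto a fixed subspace of codimension $k$. By running Eldan's stochastic localization \cite{Eldan13} inside $E^\perp$ only, he writes $\mu$ as a mixture of strongly log-concave measures, and obtains bounds on its concentration in which $k$ takes the place of $n$. The linear structure is essential there, since the process observes the coordinates of $x$ in $E^\perp$.

We show that $k$ still takes the place of the dimension when the flat directions move arbitrarily from point to point, and on any manifold. Given an integer $k\geq1$ and $\eta>0$, our hypothesis is:
\begin{equation}\label{eq:H}
\text{at every point, } R\geq0 \text{ and at most $k$ eigenvalues of $R$ are smaller than }\eta. \tag{$H_{k,\eta}$}
\end{equation}
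Eigenvalues are counted with multiplicity. The flat directions are not assumed to be integrable, or even continuous, so there is no marginal to observe.

A \emph{decomposition} of $\mu$ is a Borel probability measure $\xi$ on the space $\mathcal P(M)$ of probability measures, with its weak topology, such that $\mu=\int\sigma\,d\xi(\sigma)$. Its \emph{cost} is $\int D(\sigma|\mu)\,d\xi(\sigma)$. This is the mutual information between a point and the component it was drawn from. We denote by $c_P=c_P(\mu)$ the best constant in the Poincar\'e inequality $\Var_\mu(f)\leq c_P^2\int\abs{\nabla f}^2d\mu$. It is finite when $R\geq0$, by \cite{Milman}.

\begin{theorem}\label{thm:main}
Suppose that $(M,\mu)$, of any dimension, satisfies \eqref{eq:H}, and set
$$\Lambda=\frac k2\log\left(1+k\eta\,c_P^2\right).$$
\begin{enumerate}[(i)]
\item There is a decomposition of $\mu$ into measures satisfying $\LS(\eta/2)$ whose cost is at most $\Lambda+48k$.
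\item For every $\delta\in(0,1)$ there are probability measures $\sigma_1,\dots,\sigma_N$, each satisfying $\LS(\eta/2)$, such that
$$d_{TV}\Big(\mu,\frac1N\sum_{i=1}^N\sigma_i\Big)\leq\delta\qquad\text{and}\qquad\log N\leq\Lambda+2\sqrt{\frac\Lambda\delta}+\frac{108k}{\delta}.$$
\end{enumerate}
\end{theorem}

Thus, for fixed $k$ and $\delta$ and large $\eta c_P^2$, the measure is made, up to an error $\delta$, of at most $(\eta c_P^2)^{k/2+o(1)}$ pieces. Each piece has the Gaussian concentration that the Bakry--\'Emery criterion would give without flat directions. The count is that of cells of side $\eta^{-1/2}$ in a $k$-dimensional cube of side $c_P$.

Our second result turns this comparison into a statement about limits. An mm-space is a complete separable metric space with a Borel probability measure. Gromov's observable distance $d_{\mathrm{conc}}$ between two mm-spaces (\cite{Gromov}, see \cite[Chapter 5]{Shioya}) is the infimum, over couplings $(X,S)$ of their measures, of the Hausdorff distance between the two sets of random variables
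$$\{f(X):f\text{ is $1$-Lipschitz}\}\quad\text{and}\quad\{g(S):g\text{ is $1$-Lipschitz}\},$$
for the Ky Fan metric of convergence in probability. In these terms, the Gromov--Milman theorem says that manifolds whose curvature tends to infinity converge to a point.

\begin{theorem}\label{thm:limit}
Fix $k\geq1$. Let $(M_j,\mu_j)$ be weighted manifolds of arbitrary dimensions satisfying $(H_{k,\eta_j})$, with $\eta_j\to\infty$ and $\sup_jc_P(\mu_j)<\infty$. Then a subsequence converges for $d_{\mathrm{conc}}$ to an mm-space whose measure is carried by a Borel set of Hausdorff dimension at most $k$.
\end{theorem}

This gives a dichotomy for sequences satisfying $(H_{k,\eta_j})$. Either $c_P(\mu_j)=O(\eta_j^{-1/2})$, as if no direction were flat, or, after rescaling so that $c_P(\mu_j)=1$, a subsequence converges to a space of dimension at most $k$ in the above sense. By E.~Milman's theorem \cite{Milman}, that space is not a point. The value $k$ is attained by the products of a flat $k$-torus with the unit spheres $S^j$.

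\begin{remark}
Estimate \textit{(i)} is optimal for all $k$ and $\eta$, up to a universal multiple of $k$. In particular the factor $k$ inside the logarithm is needed. To see this, take a flat torus of dimension $k$ and volume $1$, which satisfies \eqref{eq:H} for every $\eta$. By the Minkowski--Hlawka theorem we can choose it so that the nonzero dual lattice vectors have length at least $c\sqrt k$. Then $kc_P^2\leq C$, and $\Lambda\leq\frac k2\log(1+C\eta)$. Let $\sigma$ satisfy $\LS(\rho)$, and let $\kappa$ be the periodization of the Gaussian density of covariance $\rho^{-1}I$. Periodization increases $\int\kappa\log\kappa$ and decreases Fisher information. Applying $\LS(\rho)$ to $\kappa(y-\cdot)$ and integrating in $y$, we get
$$\int\kappa\log\kappa-D(\sigma*\kappa|\mu)\leq\frac1{2\rho}\int\frac{\abs{\nabla\kappa}^2}\kappa\leq\frac k2.$$
Hence $D(\sigma|\mu)\geq D(\sigma*\kappa|\mu)\geq\frac k2\log\frac{\rho}{2\pi e^2}$. For $\rho=\eta/2$, every decomposition therefore costs at least $\Lambda-C'k$.

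The exponent $k/2$ in \textit{(ii)} is optimal too. Let $\mu$ be Gaussian on $\R^k$ with covariance $c_P^2I$. A measure satisfying $\LS(\eta/2)$ gives mass at least $3/4$ to a ball of radius $\sqrt{8k/\eta}$, and such a ball has $\mu$-measure at most $(C/\eta c_P^2)^{k/2}$. So $\delta=1/2$ requires $N\geq\frac14(\eta c_P^2/C)^{k/2}$.
\end{remark}

\begin{remark}
In $\R^n$, the recent proof of the KLS conjecture \cite{BKL} shows that $c_P^2$ is equivalent to the operator norm of the covariance matrix, which makes $\Lambda$ explicit. Under the hypothesis of \cite{Bizeul}, the restricted process at time $\eta$ is a decomposition of cost at most $\frac12\log\det(I+\eta Q)$, where $Q$ is the covariance of the marginal on $E^\perp$. This follows from its description as a Gaussian channel, see \cite{Eldan20,EM}. Our components, unlike those, need not be log-concave. In exchange, \eqref{eq:H} is much weaker, even in $\R^n$. For instance, let $V(x)=\varphi(\abs x)$ be smooth and convex, with $\varphi'(r)\geq\eta r$ and $\varphi''=0$ on some interval. Then $(H_{1,\eta})$ holds, while $\nabla^2V\geq\eta P_E$ holds only for $E=\{0\}$.
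\end{remark}

\begin{remark}
For unweighted manifolds of a fixed dimension, partial positivity of the curvature is known to lower the dimension at large scales. See \cite{CM}, and the solutions of Gromov's volume growth conjecture \cite{Antonelli,Ge,KZ}. The closest work to ours is the heat kernel method of Ge \cite{Ge}, continued by Koirala \cite{Koirala} and Han \cite{Han}. In particular, Han bounds the essential dimension of blow-downs under a hypothesis like \eqref{eq:H} \cite[Corollary 3.10]{Han}. For a full partition, our Lemma \ref{lem:bochner} is the Bochner computation of these papers, and the sub-Gaussian estimate inside Lemma \ref{lem:opnorm} is close to \cite[Lemma 2.4]{Koirala}. Their geometric conclusions depend on the dimension, through Li--Yau estimates or Gromov--Hausdorff compactness, and neither tool is available to us.
\end{remark}

The proof replaces the stochastic process by a variational problem. Among partitions of unity, we maximize the cost minus a multiple of the Fisher information. A piece which violates the log-Sobolev inequality can be split with profit, so in the limit no piece does (Section \ref{sec:var}). This step is in the spirit of Austin's decrement argument \cite{Austin} and of the concave envelopes of information theory \cite{GN}. The chain rule behind it was used in \cite{ALPC} to bound mutual information by Fisher information. The main work is to control the maximizers with no reference to the dimension, which we do in Section \ref{sec:fisher} by moving them along the heat flow. The two theorems are deduced in Sections \ref{sec:main} and \ref{sec:limit}.

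We end the introduction with the classical facts about this flow that we need. Let $L=\Delta-\nabla V\cdot\nabla$ and $P_t=e^{tL}$, and suppose that $R\geq0$. The diffusion generated by $L$ does not explode, and it preserves $\mu$. For $f\in\cC$, the function $P_tf(x)$ is smooth on $[0,\infty)\times M$ and $\abs{\nabla P_tf}^2\leq P_t\abs{\nabla f}^2$, so that $P_tf\in\cC$. Moreover
\begin{equation}\label{eq:reverse}
2t\abs{\nabla P_tf}^2\leq P_t(f^2)-(P_tf)^2,\qquad t\,\frac{\abs{\nabla P_tf}^2}{P_tf}\leq P_t(f\log f)-P_tf\log P_tf,
\end{equation}
see \cite[Chapter 3 and Theorems 4.7.2, 5.5.2]{BGL}. Differential inequalities will be integrated by means of the following form of Duhamel's formula.

\begin{lemma}\label{lem:duhamel}
Suppose that $R\geq0$. Let $w$ be smooth and bounded on $[t_0,t_1]\times M$, and let $h^-,h^+$ be continuous nonnegative functions such that $(\partial_t-L)w\leq h^+-h^-$. Then
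$$w_{t_1}+\int_{t_0}^{t_1}P_{t_1-t}h^-_t\,dt\leq P_{t_1-t_0}w_{t_0}+\int_{t_0}^{t_1}P_{t_1-t}h^+_t\,dt.$$
Consequently,
$$\int w_{t_1}d\mu+\int_{t_0}^{t_1}\!\!\int h_t^-d\mu\,dt\leq\int w_{t_0}d\mu+\int_{t_0}^{t_1}\!\!\int h_t^+d\mu\,dt.$$
\end{lemma}
\begin{proof}
Let $(X_r)$ be the diffusion started at $x$, and let $\zeta$ be the minimum of $t_1-t_0$ and of its exit time from a large ball. It\^o's formula gives
$$w_{t_1}(x)+\E\int_0^\zeta h^-_{t_1-r}(X_r)\,dr\leq\E\,w_{t_1-\zeta}(X_\zeta)+\E\int_0^\zeta h^+_{t_1-r}(X_r)\,dr.$$
As the ball grows, $\zeta$ increases to $t_1-t_0$. We pass to the limit by monotone convergence in the two integrals and by dominated convergence in the remaining term. The second inequality follows by invariance of $\mu$.
\end{proof}

\section{Variational localization}\label{sec:var}

In this section $\mu$ may be any Borel probability measure on $M$. A \emph{partition} is a finite family $u=(u_i)$ of functions of $\cC$ with $\sum_iu_i=1$. It defines the decomposition
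$$\xi_u=\sum_ip_i\delta_{\mu_i},\qquad\text{where}\quad p_i=\int u_i\,d\mu,\quad d\mu_i=\frac{u_i}{p_i}\,d\mu.$$
Its cost and its Fisher information are
$$H(u)=\sum_i\Ent_\mu(u_i)=\int D(\sigma|\mu)\,d\xi_u(\sigma),\qquad F(u)=\sum_i\int\frac{\abs{\nabla u_i}^2}{u_i}\,d\mu.$$
Both quantities are additive under splitting.

\begin{lemma}\label{lem:split}
Let $u$ be a partition, and let $\psi_i$ be functions such that $\psi_i$ and $1-\psi_i$ belong to $\cC$. The partition $u'$ formed by all the functions $u_i\psi_i$ and $u_i(1-\psi_i)$ satisfies
\begin{align*}
H(u')&=H(u)+\sum_ip_i\big(\Ent_{\mu_i}(\psi_i)+\Ent_{\mu_i}(1-\psi_i)\big),\\
F(u')&=F(u)+\sum_ip_i\int\frac{\abs{\nabla\psi_i}^2}{\psi_i(1-\psi_i)}\,d\mu_i.
\end{align*}
\end{lemma}
\begin{proof}
For the first identity, expand the logarithm of each product. For the second, the cross terms cancel in
$$\frac{\abs{\psi_i\nabla u_i+u_i\nabla\psi_i}^2}{u_i\psi_i}+\frac{\abs{(1-\psi_i)\nabla u_i-u_i\nabla\psi_i}^2}{u_i(1-\psi_i)}=\frac{\abs{\nabla u_i}^2}{u_i}+\frac{u_i\abs{\nabla\psi_i}^2}{\psi_i(1-\psi_i)}.$$
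\end{proof}

\begin{prop}\label{prop:var}
Let $\rho>0$. Suppose that $\Phi=H-\frac1{2\rho}F$ is bounded above on the set of partitions, and let $(u^j)$ be a maximizing sequence. Then a subsequence of $(\xi_{u^j})$ converges weakly to a decomposition $\xi$ of $\mu$, and every measure in the support of $\xi$ satisfies $\LS(\rho)$.
\end{prop}
\begin{proof}
Choose compact sets $K_l\subset M$ with $\mu(K_l^c)\leq4^{-l}$. By Markov's inequality, any decomposition of $\mu$ gives mass at least $1-2^{1-m}$ to the set
$$\{\sigma:\sigma(K_l^c)\leq2^{-l}\text{ for all }l\geq m\},$$
which is relatively compact in $\mathcal P(M)$. So the sequence $(\xi_{u^j})$ is tight. A limit point $\xi$ is again a decomposition of $\mu$, because $\sigma\mapsto\int fd\sigma$ is bounded and continuous whenever $f$ is.

Fix $\psi$ with $\psi,1-\psi\in\cC$. The function
$$G(\sigma)=\Ent_\sigma(\psi)+\Ent_\sigma(1-\psi)-\frac1{2\rho}\int\frac{\abs{\nabla\psi}^2}{\psi(1-\psi)}\,d\sigma$$
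is bounded and continuous on $\mathcal P(M)$. Given a partition $u$, apply Lemma \ref{lem:split} with $\psi_i=\psi$ if $G(\mu_i)>0$ and $\psi_i=1/2$ otherwise. We obtain
$$\int G_+\,d\xi_u=\Phi(u')-\Phi(u)\leq\sup\Phi-\Phi(u).$$
Therefore $\int G_+d\xi=0$, and by continuity $G\leq0$ on the support of $\xi$. Now let $\sigma$ be in this support and let $f\in\cC$. Take $\psi=\varepsilon f$ with $\varepsilon$ small, and discard the nonnegative term $\Ent_\sigma(1-\psi)$. This yields
$$\Ent_\sigma(f)\leq\frac1{2\rho}\int\frac{\abs{\nabla f}^2}{f(1-\varepsilon f)}\,d\sigma,$$
and we let $\varepsilon$ tend to $0$.
\end{proof}

\section{Control of the Fisher matrix}\label{sec:fisher}

From here on, $(M,\mu)$ satisfies \eqref{eq:H}. The goal of this section is the following estimate. For the full set of indices it controls the cost of a partition. Smaller sets of indices will allow us to count the pieces.

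\begin{prop}\label{prop:master}
Let $u$ be a partition, let $A$ be a set of indices and let $q=\sum_{i\in A}p_i$. Then
$$\sum_{i\in A}\Ent_\mu(u_i)\leq q\Lambda+\sqrt{2q(1-q)\Lambda}+32\Big(k+\frac{F(u)}\eta\Big).$$
\end{prop}

For every $t\geq0$, the functions $u_{i,t}=P_tu_i$ form a partition, denoted by $P_tu$. We set
$$s_t=\sum_{i\in A}u_{i,t},\qquad J_t^A=\sum_{i\in A}\frac{\nabla u_{i,t}\otimes\nabla u_{i,t}}{u_{i,t}}.$$
When $A$ is the full set we have $s_t=1$, and we write $J_t$ for $J_t^A$. This is the Fisher matrix of the partition, and $F(P_tu)=\int\tr J_t\,d\mu$. Note that $\tr J_t^A$ is bounded on $[0,\infty)\times M$.

Since $(\partial_t-L)(u_{i,t}\log u_{i,t})=-\abs{\nabla u_{i,t}}^2/u_{i,t}$, Lemma \ref{lem:duhamel}, used with both signs, gives de Bruijn's identity
\begin{equation}\label{eq:debruijn}
\sum_{i\in A}\Ent_\mu(u_i)-\sum_{i\in A}\Ent_\mu(u_{i,t})=\int_0^t\!\int\tr J_r^A\,d\mu\,dr.
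\end{equation}
By the Poincar\'e inequality, $\Ent_\mu(u_{i,t})\leq\Var_\mu(u_{i,t})/p_i$ tends to $0$ as $t\to\infty$. So we have to bound the integral of $\tr J_t^A$ over all times. The number of flat directions enters only through the next lemma, which is pointwise.

\begin{lemma}\label{lem:bochner}
For every $a\in[0,\eta/2]$,
\begin{equation}\label{eq:bochner1}
(\partial_t-L)\tr J_t^A\leq-4a\tr J_t^A+2a^2k\,s_t+4a\sqrt k\,\norm{\nabla^2s_t}_{HS}.
\end{equation}
Moreover,
\begin{equation}\label{eq:bochner2}
(\partial_t-L)\tr J_t\leq-2\eta\tr J_t+2\eta k\norm{J_t}_{op}.
\end{equation}
\end{lemma}
\begin{proof}
Write $Y_i=\nabla^2\log u_{i,t}$. Bochner's formula, applied to each $\log u_{i,t}$, gives
\begin{equation}\label{eq:bochner0}
(\partial_t-L)\tr J_t^A=-2\sum_{i\in A}u_{i,t}\norm{Y_i}_{HS}^2-2\tr(RJ_t^A).
\end{equation}
Fix a point, and let $\Pi$ be the orthogonal projector onto the sum of the eigenspaces of $R$ with eigenvalue smaller than $\eta$. It has rank at most $k$, and $R\geq\eta(I-\Pi)$. Hence $\tr(RJ_t)\geq\eta\tr J_t-\eta k\norm{J_t}_{op}$, which proves \eqref{eq:bochner2}.

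Expanding $\norm{Y_i+a\Pi}_{HS}^2\geq0$ gives $\norm{Y_i}_{HS}^2\geq-2a\tr(\Pi Y_i)-a^2k$. Since
$$\sum_{i\in A}u_{i,t}Y_i=\nabla^2s_t-J_t^A,$$
we deduce that
$$\sum_{i\in A}u_{i,t}\norm{Y_i}_{HS}^2\geq2a\tr(\Pi J_t^A)-2a\sqrt k\,\norm{\nabla^2s_t}_{HS}-a^2k\,s_t.$$
On the other hand $\tr(RJ_t^A)\geq2a\tr((I-\Pi)J_t^A)$, because $2a\leq\eta$. We add these two inequalities and use \eqref{eq:bochner0}.
\end{proof}

Inequality \eqref{eq:bochner1} only gives a decay of order $k/t$ for the Fisher information, which is not integrable. For large times we will use \eqref{eq:bochner2} together with the next lemma, where the Poincar\'e constant appears.

\begin{lemma}\label{lem:opnorm}
For every partition $u$ and every $t>0$,
$$\int\norm{J_t}_{op}\,d\mu\leq\frac3t\big(c_P^2F(u)\big)^{1/4}.$$
\end{lemma}
\begin{proof}
Put $h(z,z_0)=\frac12\sum_i\abs{u_i(z)-u_i(z_0)}$. By the Cauchy--Schwarz inequality, $h(z,z_0)^2\leq\sum_i(\sqrt{u_i(z)}-\sqrt{u_i(z_0)})^2$, so
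$$\iint h^2\,d\mu\,d\mu\leq2\sum_i\Var_\mu(\sqrt{u_i})\leq\frac12c_P^2F(u).$$
We fix $z_0$ such that $h=h(\cdot,z_0)$ satisfies $\int h^2d\mu\leq c_P^2F(u)$.

Let $x\in M$, let $v$ be a unit tangent vector at $x$, and put $m_i=\partial_v\log u_{i,t}(x)$, so that $J_t(v,v)=\sum_im_i^2u_{i,t}(x)$. For $r>0$ define
$$f_r=\sum_{i\,:\,m_i>r}u_i.$$
Then $\partial_vP_tf_r(x)=\sum_{m_i>r}m_iu_{i,t}(x)$. It follows that
\begin{equation}\label{eq:layers}
\partial_vP_tf_r(x)\geq rP_tf_r(x)\qquad\text{and}\qquad\int_0^\infty\partial_vP_tf_r(x)\,dr=\sum_i(m_i)_+^2\,u_{i,t}(x).
\end{equation}
Suppose that $f_r$ is not identically zero. As $f_r\leq1$, the second inequality in \eqref{eq:reverse} gives $tr^2P_tf_r\leq-P_tf_r\log P_tf_r$ at $x$, that is, $P_tf_r(x)\leq e^{-tr^2}$. We also have $\abs{f_r-f_r(z_0)}\leq h$. The variance of $f_r$ under $P_t(x,\cdot)$ is therefore at most
$$\min\big(e^{-tr^2},P_t(h^2)(x)\big)\leq e^{-tr^2/2}\,P_t(h^2)(x)^{1/2}.$$
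By the first inequality in \eqref{eq:reverse} and by \eqref{eq:layers},
$$\sum_i(m_i)_+^2\,u_{i,t}(x)\leq\frac{P_t(h^2)(x)^{1/4}}{\sqrt{2t}}\int_0^\infty e^{-tr^2/4}dr=\sqrt{\frac\pi2}\;\frac{P_t(h^2)(x)^{1/4}}t.$$
Adding the same bound for $-v$, we find $\norm{J_t(x)}_{op}\leq\frac3tP_t(h^2)(x)^{1/4}$. We conclude by Jensen's inequality and the invariance of $\mu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:master}]
Set
$$B=k+\frac{F(u)}\eta,\qquad T=kc_P^2,\qquad\tau=t+\frac1\eta,$$
so that $\Lambda=\frac k2\log(1+\eta T)$. We cut the time integral in \eqref{eq:debruijn} at $T$.

\emph{Times before $T$.} We use \eqref{eq:bochner1} with $a=\frac1{2\tau}\leq\frac\eta2$. It gives
\begin{equation}\label{eq:tau}
(\partial_t-L)\big(\tau\tr J_t^A\big)\leq-\tr J_t^A+\frac{k\,s_t}{2\tau}+2\sqrt k\,\norm{\nabla^2s_t}_{HS}.
\end{equation}
Let $b(t)^2=\int\norm{\nabla^2s_t}_{HS}^2d\mu$. Since $\int s_t\,d\mu=q$, Lemma \ref{lem:duhamel} yields
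\begin{equation}\label{eq:short0}
\int_0^T\!\!\int\tr J_t^A\,d\mu\,dt\leq\frac{F(u)}\eta+q\Lambda+2\sqrt k\int_0^Tb(t)\,dt.
\end{equation}
To estimate $b$, note that Bochner's formula and $R\geq0$ imply
$$(\partial_t-L)\abs{\nabla s_t}^2\leq-2\norm{\nabla^2s_t}_{HS}^2,\qquad(\partial_t-L)\Big(t\abs{\nabla s_t}^2+\frac12(s_t-q)^2\Big)\leq-2t\norm{\nabla^2s_t}_{HS}^2.$$
We have $0\leq s_0\leq1$, and $\abs{\nabla s_0}^2\leq s_0\tr J_0^A$ by Cauchy--Schwarz. So Lemma \ref{lem:duhamel} gives
$$\int_0^\infty b(t)^2dt\leq\frac{F(u)}2,\qquad\int_0^\infty t\,b(t)^2dt\leq\frac{\Var_\mu(s_0)}4\leq\frac{q(1-q)}4.$$
We apply Cauchy--Schwarz with the first bound for $t\leq1/\eta$, and with the second for $1/\eta\leq t\leq T$:
$$\int_0^Tb(t)\,dt\leq\sqrt{\frac{F(u)}{2\eta}}+\frac12\sqrt{q(1-q)\log(1+\eta T)}.$$
Since $\sqrt{2kF(u)/\eta}\leq B$, inequality \eqref{eq:short0} becomes
\begin{equation}\label{eq:short}
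\int_0^T\!\!\int\tr J_t^A\,d\mu\,dt\leq q\Lambda+\sqrt{2q(1-q)\Lambda}+2B.
\end{equation}

\emph{Times after $T$.} Here we bound $\tr J_t^A$ by $\tr J_t$ and work with the full set of indices. With $a=0$, inequality \eqref{eq:bochner1} shows that $F(P_tu)\leq F(u)$. With $a=\frac1{2\tau}$ it gives $(\partial_t-L)(\tau^2\tr J_t)\leq k/2$, whence
\begin{equation}\label{eq:decay}
F(P_tu)\leq\frac1{\tau^2}\Big(\frac{F(u)}{\eta^2}+\frac{kt}2\Big)\leq\frac Bt.
\end{equation}
Lemma \ref{lem:opnorm}, for the partition $P_{t/2}u$ and the time $t/2$, now gives
$$\int\norm{J_t}_{op}\,d\mu\leq\frac6t\Big(\frac{2Bc_P^2}t\Big)^{1/4}.$$
This is integrable at infinity. By \eqref{eq:bochner2} and Lemma \ref{lem:duhamel},
\begin{align*}
\int_T^\infty\!\!\int\tr J_t\,d\mu\,dt&\leq\frac{F(P_Tu)}{2\eta}+k\int_T^\infty\frac6t\Big(\frac{2Bc_P^2}t\Big)^{1/4}dt\\
&\leq\frac B2+24k\Big(\frac{2B}k\Big)^{1/4}\leq30B,
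\end{align*}
where we used $k\leq B$. Together with \eqref{eq:short}, this proves the proposition.
\end{proof}

It remains to control the term $F(u)/\eta$. This is possible because the heat flow improves any partition whose Fisher information is too large. In the next lemma $\Phi=H-F/\eta$, which is the functional of Proposition \ref{prop:var} for $\rho=\eta/2$.

\begin{lemma}\label{lem:flow}
For every partition $u$ there is $t_0\geq0$ such that $F(P_{t_0}u)\leq k\eta/2$ and $\Phi(P_{t_0}u)\geq\Phi(u)$.
\end{lemma}
\begin{proof}
The function $t\mapsto F(P_tu)$ is continuous, and it tends to $0$ by \eqref{eq:decay}. Let $t_0$ be the first time at which it is at most $k\eta/2$. We use \eqref{eq:bochner1} with $a=\eta/2$ and the full set of indices, then \eqref{eq:debruijn}:
\begin{align*}
F(u)-F(P_{t_0}u)&\geq\int_0^{t_0}\Big(2\eta F(P_tu)-\frac{k\eta^2}2\Big)dt\\
&\geq\eta\int_0^{t_0}F(P_tu)\,dt=\eta\big(H(u)-H(P_{t_0}u)\big).
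\end{align*}
This is the required inequality.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

For $\gamma\geq1$ and $\sigma\in\mathcal P(M)$, let $\Delta_\gamma(\sigma)$ be the total mass of the positive part of $\sigma-\gamma\mu$. Thus
\begin{equation}\label{eq:Delta}
\int f\,d\sigma\leq\gamma\int f\,d\mu+\Delta_\gamma(\sigma)\qquad\text{for all measurable }f:M\to[0,1].
\end{equation}
Moreover $\Delta_\gamma(\sigma)$ is the supremum of $\int fd\sigma-\gamma\int fd\mu$ over continuous $f:M\to[0,1]$. So $\Delta_\gamma$ is lower semicontinuous on $\mathcal P(M)$, as is $D(\cdot|\mu)$. The following statement contains part \textit{(i)} of Theorem \ref{thm:main}.

\begin{prop}\label{prop:dec}
Under \eqref{eq:H}, there is a decomposition $\xi$ of $\mu$, supported on measures satisfying $\LS(\eta/2)$, whose cost is at most $\Lambda+48k$ and such that, for every $\delta\in(0,1)$,
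\begin{equation}\label{eq:tail}
\int\Delta_\gamma\,d\xi\leq\delta\qquad\text{as soon as}\qquad\log\gamma\geq\Lambda+\sqrt{\frac{2\Lambda}\delta}+\frac{53k}\delta.
\end{equation}
\end{prop}
\begin{proof}
Let $u$ be a partition with $F(u)\leq k\eta/2$. We first check that $\xi_u$ satisfies the two estimates. Proposition \ref{prop:master} with $q=1$ gives $H(u)\leq\Lambda+48k$. For \eqref{eq:tail}, we split $u$ by means of
$$\psi_i=\frac{u_i}{u_i+\gamma p_i}.$$
Both $\psi_i$ and $1-\psi_i$ belong to $\cC$, and $\nabla\psi_i=\psi_i(1-\psi_i)\nabla\log u_i$. By Lemma \ref{lem:split}, the new partition $u'$ has $F(u')\leq\frac54F(u)\leq\frac58k\eta$. Consider its subfamily $v_i=u_i\psi_i$, of total mass $q=\sum_i\int v_i\,d\mu$. From $(u_i-\gamma p_i)(u_i+\gamma p_i)\leq u_i^2$ we get
$$\int\Delta_\gamma\,d\xi_u=\sum_i\int(u_i-\gamma p_i)_+\,d\mu\leq q.$$
Next, $\int v_i\,d\mu\leq p_i$ and $v_i/p_i=\gamma\psi_i^2/(1-\psi_i)\geq\gamma\psi_i^2$. Therefore
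$$\sum_i\Ent_\mu(v_i)\geq\sum_i\int u_i\psi_i\log(\gamma\psi_i^2)\,d\mu\geq q\log\gamma-\frac2e.$$
Proposition \ref{prop:master}, applied to $u'$, bounds the left-hand side by $q\Lambda+\sqrt{2q\Lambda}+52k$. Hence
$$\log\gamma\leq\Lambda+\sqrt{\frac{2\Lambda}q}+\frac{53k}q,$$
which forces $q\leq\delta$ when $\gamma$ is as in \eqref{eq:tail}.

By Lemma \ref{lem:flow}, the supremum of $\Phi=H-F/\eta$ can be computed over partitions with $F\leq k\eta/2$. It is therefore finite, and there is a maximizing sequence made of such partitions. Let $\xi$ be the limit given by Proposition \ref{prop:var}. The two estimates pass to $\xi$, because $D(\cdot|\mu)$ and $\Delta_\gamma$ are nonnegative and lower semicontinuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
Let $\log\gamma=\Lambda+2\sqrt{\Lambda/\delta}+106k/\delta$, so that $\int\Delta_\gamma d\xi\leq\delta/2$, and let $N=\lceil\gamma/\delta^2\rceil$. Draw $\sigma_1,\dots,\sigma_N$ independently according to $\xi$. As the cost is finite, they almost surely have densities $f_i$ with respect to $\mu$, which can be chosen jointly measurable, and $\E f_i=1$ almost everywhere. Write $f_i=f_i'+f_i''$ with $f_i'=\min(f_i,\gamma)$. Then
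$$\E\int(f_i')^2d\mu\leq\gamma\qquad\text{and}\qquad\E\int f_i''\,d\mu\leq\frac\delta2.$$
By independence,
$$\E\,\Big\lVert\frac1N\sum_if_i-1\Big\rVert_{L^1(\mu)}\leq\E\,\Big\lVert\frac1N\sum_i(f_i'-\E f_i')\Big\rVert_{L^2(\mu)}+\delta\leq\sqrt{\frac\gamma N}+\delta\leq2\delta.$$
The total variation distance is half of the $L^1$ distance, so some realization is within $\delta$ of $\mu$. Finally, $\log N\leq\log\gamma+\log(2/\delta^2)\leq\log\gamma+2/\delta$.
\end{proof}

\begin{remark}
The constant $\eta/2$ can be replaced by $\theta\eta$ for any $\theta\in(0,1)$, with numerical constants that depend on $\theta$. It suffices to use the threshold $\frac{k\eta}{4(1-\theta)}$ in Lemma \ref{lem:flow}.
\end{remark}

\begin{remark}
There is also a local statement, which does not involve $c_P$. Under \eqref{eq:H}, every heat kernel measure $\nu=P_T(x,\cdot)$, $T>0$, has a decomposition into measures satisfying $\LS(\eta/4)$, of cost at most $k\log(1+\eta T)$. Indeed, define $H$ and $F$ with $\nu$ in place of $\mu$. The pointwise form of Lemma \ref{lem:duhamel} and \eqref{eq:tau} give
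$$H(u)=\int_0^TP_{T-t}(\tr J_t)(x)\,dt\leq\frac{F(u)}\eta+\frac k2\log(1+\eta T).$$
Apply Proposition \ref{prop:var} with $\rho=\eta/4$. The trivial partition has $\Phi=0$, so the maximizing sequence can be chosen with $\Phi\geq0$. This means $F/\eta\leq H/2$, and the claim follows.
\end{remark}

\section{Proof of the limit theorem}\label{sec:limit}

The limit will be obtained from the space of components, equipped with the Kantorovich distance. Let $\cW$ be the set of probability measures on $M$ with a finite first moment. It is complete and separable for $W_1$, and its Borel sets are those induced by the weak topology. Below, $C_k$ denotes constants that depend only on $k$.

After rescaling all the metrics by the same factor, we may assume that $c_P(\mu_j)\leq1$ for all $j$. Consider one term $(M,\mu)$ of the sequence with $\eta\geq2$, and let $m=\lfloor\log_2\eta\rfloor$. For $0\leq l\leq m$, the hypothesis $(H_{k,2^l})$ holds. Proposition \ref{prop:dec} thus gives a decomposition $\xi_l$ into measures satisfying $\LS(2^{l-1})$, of cost at most
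$$I_l=\frac k2\log(1+k2^l)+48k,$$
and such that
\begin{equation}\label{eq:gammal}
\int\Delta_{\gamma_l(\delta)}\,d\xi_l\leq\delta,\qquad\text{where}\quad\log\gamma_l(\delta)=I_l+\sqrt{\frac{2I_l}\delta}+\frac{53k}\delta.
\end{equation}
By \eqref{eq:herbst}, we can view $\xi_l$ as a measure on $\cW$. We couple all these decompositions. Let $X$ have law $\mu$, and let $S_0,\dots,S_m$ be random measures, conditionally independent given $X$, such that $(S_l,X)$ has law $d\xi_l(\sigma)\,d\sigma(x)$. The conditional law of $X$ given $S_l$ is then $S_l$, and the mutual information $I(X;S_l)$ is at most $I_l$.

\begin{lemma}\label{lem:chain}
For $0\leq l<m$ we have $\E\,W_1(S_l,S_m)\leq\varepsilon_l:=C_k\sqrt{(l+1)2^{-l}}$. Moreover $\E\,W_1(S_m,\mu)\leq C_k$.
\end{lemma}
\begin{proof}
Let $\nu$ be the conditional law of $X$ given $(S_l,S_{l+1})$. By the chain rule and conditional independence,
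$$\E\,D(\nu|S_l)=I(X;S_{l+1}\,|\,S_l)\leq I\big((X,S_l);S_{l+1}\big)=I(X;S_{l+1})\leq I_{l+1}.$$
Symmetrically, $\E\,D(\nu|S_{l+1})\leq I_l$. The transport inequality in \eqref{eq:herbst} gives
$$\E\,W_1(S_l,S_{l+1})\leq\E\,W_1(\nu,S_l)+\E\,W_1(\nu,S_{l+1})\leq4\sqrt{2^{-l}I_{l+1}}.$$
Since $I_l\leq C_k(l+1)$, the first claim follows by summation.

As $c_P\leq1$, every $1$-Lipschitz function $f$ with $\int fd\mu=0$ satisfies $\int e^fd\mu\leq3$, see \cite{BL}. By the variational formula for the entropy, $W_1(\sigma,\mu)\leq D(\sigma|\mu)+\log3$ for every $\sigma$. So $\E\,W_1(S_0,\mu)\leq I_0+\log3$, and the second claim follows from the first.
\end{proof}

Let $Z\subset\cW$ be the support of $\xi_m$, seen as an mm-space. The next lemma bounds its covering numbers at the scales $l<m$, independently of $m$.

\begin{lemma}\label{lem:cover}
Let $0\leq l<m$ and $\delta\in(0,1/4)$. There is a subset of $Z$ with at most $\gamma_l(\delta)/\delta$ points and of diameter at most $C_k/\delta$, whose closed $(2\varepsilon_l/\delta)$-neighbourhood has $\xi_m$-measure at least $1-4\delta$.
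\end{lemma}
\begin{proof}
Write $\gamma=\gamma_l(\delta)$ and $r=\varepsilon_l/\delta$. Let $\mathcal G$ be the set of $\sigma\in\cW$ such that the closed ball of radius $r$ around $\sigma$ has $\xi_l$-measure at least $\delta/\gamma$. The set
$$\mathcal E=\{(\sigma,\sigma'):\sigma\notin\mathcal G,\ W_1(\sigma,\sigma')\leq r\}$$
satisfies $(\xi_m\otimes\xi_l)(\mathcal E)\leq\delta/\gamma$. Put $f_{\sigma'}(x)=\PP\big((S_m,\sigma')\in\mathcal E\,|\,X=x\big)$. Conditional independence, \eqref{eq:Delta} and \eqref{eq:gammal} give
$$\PP\big((S_m,S_l)\in\mathcal E\big)=\iint f_{\sigma'}\,d\sigma'\,d\xi_l(\sigma')\leq\gamma\,(\xi_m\otimes\xi_l)(\mathcal E)+\delta\leq2\delta.$$
By Lemma \ref{lem:chain} and Markov's inequality, $W_1(S_m,S_l)\leq r$ with probability at least $1-\delta$. Hence $\xi_m(\mathcal G)\geq1-3\delta$. By Markov's inequality again, the set
$$\mathcal G'=\{\sigma\in\mathcal G\cap Z:W_1(\sigma,\mu)\leq C_k/\delta\}$$
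has $\xi_m$-measure at least $1-4\delta$. Points of $\mathcal G'$ at mutual distances larger than $2r$ are the centres of disjoint balls of $\xi_l$-measure at least $\delta/\gamma$, so there are at most $\gamma/\delta$ of them. A maximal family of such points is the required set.
\end{proof}

We shall use Gromov's compactness criterion in the following form. It combines \cite[Chapters 4 and 5]{Shioya} with the description of box convergence in \cite{Lohr,GPW}.

\begin{lemma}\label{lem:compact}
Let $(Z_j)$ be a sequence of mm-spaces whose measures have full support. Suppose that for each $\varepsilon>0$ there is $N(\varepsilon)$ such that, for all large $j$, the space $Z_j$ contains a set of cardinality and diameter at most $N(\varepsilon)$ whose closed $\varepsilon$-neighbourhood has measure at least $1-\varepsilon$. Then, along a subsequence, the $Z_j$ and an mm-space $Z_\infty$ can be embedded isometrically in one complete separable metric space, in such a way that the measures of the $Z_j$ converge weakly to that of $Z_\infty$. Along this subsequence, $d_{\mathrm{conc}}(Z_j,Z_\infty)\to0$.
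\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Let $m_j$ and $Z_j$ be the integer and the space associated with $(M_j,\mu_j)$. We have $m_j\to\infty$, and $\varepsilon_l\to0$ as $l\to\infty$. So Lemma \ref{lem:cover}, with $\delta$ small and then $l$ large, shows that $(Z_j)$ satisfies the hypothesis of Lemma \ref{lem:compact}. We pass to the subsequence, and denote by $\xi_\infty$ the measure of $Z_\infty$.

\emph{Dimension of the limit.} Weak convergence is convergence for the Prokhorov distance. Hence, by Lemma \ref{lem:cover} for a large $j$, for every $l$ and every $\delta\in(0,1/4)$ there are at most $\gamma_l(\delta)/\delta$ balls of radius $3\varepsilon_l/\delta$ in the common space whose union has $\xi_\infty$-measure at least $1-5\delta$. Take $l=i^4$ and $\delta=i^{-2}$ with $i\geq3$, and let $U_i$ be this union. It consists of $N_i$ balls of radius $r_i$, where by \eqref{eq:gammal}
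$$\log N_i\leq\frac{k\log2}2\,i^4+O(i^3),\qquad\log\frac1{r_i}=\frac{\log2}2\,i^4+O(\log i).$$
So $N_ir_i^{\alpha}\to0$ for every $\alpha>k$, and each set $\bigcap_{i\geq i_0}U_i$ has Hausdorff dimension at most $k$. The union of these sets over $i_0$ also has dimension at most $k$, and it has full $\xi_\infty$-measure by the Borel--Cantelli lemma.

\emph{Convergence of the manifolds.} It remains to prove that $d_{\mathrm{conc}}(M_j,Z_j)\to0$. We use the coupling $(X,S)$ with $S=S_{m_j}$. Almost surely $S$ satisfies $\LS(\rho_j)$, where $\rho_j=2^{m_j-1}\to\infty$.

If $f$ is $1$-Lipschitz on $M_j$, then $\sigma\mapsto\int fd\sigma$ is $1$-Lipschitz on $Z_j$, and by \eqref{eq:herbst}
\begin{equation}\label{eq:var}
\E\,\Big\lvert f(X)-\int f\,dS\Big\rvert^2=\E\,\Var_S(f)\leq\frac1{\rho_j}.
\end{equation}

Conversely, let $g$ be $1$-Lipschitz on $Z_j$. Fix $\varepsilon\in(0,1)$. For $j$ large, there are $\sigma_1,\dots,\sigma_N\in Z_j$, with $N\leq N(\varepsilon)$, whose closed $\varepsilon$-neighbourhood has measure at least $1-\varepsilon$. By Kantorovich duality there are $1$-Lipschitz functions $\varphi_{ab}$ on $M_j$, for $1\leq a,b\leq N$, such that
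$$\int\varphi_{ab}\,d\sigma_b=0,\qquad\int\varphi_{ab}\,d\sigma_a=W_1(\sigma_a,\sigma_b).$$
Define
$$f(x)=\min_b\Big(g(\sigma_b)+\max_a\varphi_{ab}(x)\Big),\qquad\tilde g(\sigma)=\min_b\Big(g(\sigma_b)+\max_a\int\varphi_{ab}\,d\sigma\Big).$$
These functions are $1$-Lipschitz, on $M_j$ and on $Z_j$ respectively. For all $b,c$ we have $\max_a\int\varphi_{ab}\,d\sigma_c=W_1(\sigma_c,\sigma_b)$, so $\tilde g(\sigma_c)=g(\sigma_c)$. It follows that $\abs{\tilde g(S)-g(S)}\leq2\varepsilon$ with probability at least $1-\varepsilon$. On the other hand, \eqref{eq:var} gives
$$\E\,\abs{f(X)-\tilde g(S)}^2\leq\E\max_{a,b}\Big\lvert\varphi_{ab}(X)-\int\varphi_{ab}\,dS\Big\rvert^2\leq\frac{N(\varepsilon)^2}{\rho_j},$$
which tends to $0$ uniformly in $g$. Therefore $\limsup_jd_{\mathrm{conc}}(M_j,Z_j)\leq2\varepsilon$. As $\varepsilon$ is arbitrary, $(M_j,\mu_j)$ converges to $Z_\infty$ along the subsequence.
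\end{proof}

\end{document}
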